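# A Short Proof of Asymmetric Variance Adaptation for Rare Two-State Switching

Claude

*Autonomous unpublished manuscript*

Sensory neurons often adjust to a rise in input variance sooner than to a fall. DeWeese and Zador (1998) proved that the Bayesian estimator does the same in the first time step after a jump. They assumed that the standard deviation switches rarely between two values whose ratio exceeds 2, and that the signal density has an exponential tail and is bounded above and away from zero elsewhere. Here we prove their theorem in a few lines, with no division into cases and no series expansion. The bounds are explicit and independent of the steepness of the tail. Under similar conditions on the body of the density, and for a large enough ratio, the method extends to monotone tails that scale with the standard deviation and decay faster than any power. For the class of densities with tails $\exp(-a|s/\sigma|^n)$, the exact threshold on the ratio is $2^{1/n}$. This improves the value $(n+1)/n$ stated by DeWeese and Zador when $n>1$ and corrects it when $n<1$.

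## 1 Introduction

A neuron with a limited response range must match its gain to the spread of its inputs, and so must notice when that spread changes. Retinal ganglion cells adapt more quickly when contrast rises than when it falls (Smirnakis, Berry, Warland, Bialek, & Meister, 1997). DeWeese and Zador (1998) showed that an ideal observer can have the same asymmetry. Adaptation has since been studied as inference in many settings (Wark, Fairhall, & Rieke, 2009; Młynarski & Hermundstad, 2018), and Conti and Mora (2022) have revisited variance switching for gaussian signals. We know of no later proof of the general theorem.

The original proof, in section A.1 of DeWeese and Zador, compares two integrals. The response to a downward jump is expanded in the switching probability and integrated over two regions. The response to an upward jump is bounded in three different ways, depending on the steepness of the tail. Extensions to other tails are stated without a written proof.

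Here we replace the three bounds with one, which is just the area of a rectangle under the graph of the integrand. We first define the two responses and derive an elementary inequality for each. We then try the inequalities on some examples and explain where the rectangle should be placed. The theorem and its extensions are stated and proved in the appendix. The complete proof of the main theorem consists of sections 2.2 and A.1.

## 2 General Framework

**2.1 The First Step After a Jump.** We use the model of DeWeese and Zador. A hidden standard deviation $\sigma$ switches between $\sigma_{low}$ and $\sigma_{high}$ with probability $x$ per time step, where $0<x<1$. At each step a signal $s$ is drawn from the density $P(s|\sigma)$. We write

$$p(s)=P(s|\sigma_{high}),\qquad q(s)=P(s|\sigma_{low}),\qquad r=\sigma_{high}/\sigma_{low}>1.$$

Suppose that the estimator is certain of the old value of $\sigma$, a switch occurs, and one new sample arrives. By Bayes's rule, the average posterior probability of the new value is

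$$P_{up}=\int ds\; p\,\frac{xp}{xp+(1-x)q},\qquad P_{down}=\int ds\; q\,\frac{xq}{xq+(1-x)p} \tag{2.1}$$

after an upward and a downward jump, respectively. Points where both densities vanish are omitted. On average, the posterior mean of $\sigma$ covers a fraction $P_{up}$ or $P_{down}$ of the jump. The asymmetry to be proved is $P_{up}>P_{down}$.

**2.2 Two Inequalities.** Suppose first that $q\le Kp$ everywhere, with $K\ge1$. Then $xq+(1-x)p\ge q/K$, so the fraction in $P_{down}$ is at most $Kx$. Since $q$ integrates to one,

$$P_{down}\le Kx. \tag{2.2}$$

Suppose next that $p\ge\alpha>0$ and $q\le\beta$ on some interval of width $w$, which we call a *window*. The integrand of $P_{up}$ is nonnegative, and on the window it is at least $p/(1+q/(xp))$. Hence

$$P_{up}\ge\frac{w\alpha}{1+\beta/(x\alpha)}. \tag{2.3}$$

It remains only to choose the window.

## 3 Examples

**3.1 Gaussian Signals.** Take zero-mean gaussians with $\sigma_{low}=1$, $\sigma_{high}=4$, and $x=0.001$, the values in Figure 1 of DeWeese and Zador. Since $q\le4p$, we have $P_{down}\le0.004$. On the window $5<s<8$ we have $p>0.013$ and $q<1.5\times10^{-6}$, so equation 2.3 gives $P_{up}>0.034$. The first step up is more than eight times as large as the first step down.

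**3.2 Uniform and Exponential Signals.** Let $q$ and $p$ be uniform on $[0,1]$ and $[0,r]$. Then $P_{down}\le rx$. On the window $1<s<r$ we may take $\beta=0$, so $P_{up}\ge1-1/r$.

Now let $q=e^{-s}$ and $p=e^{-s/r}/r$ for $s\ge0$. Again $P_{down}\le rx$. Slide the same window outward to $1+d<s<r+d$, and write $u=e^{-d/r}$. There $p\ge u/(er)$ and $q\le u^r/e$. Stopping when $u^{r-1}=x$, we find

$$P_{up}\ge\frac{r-1}{e\,r(r+1)}\;x^{1/(r-1)}. \tag{3.1}$$

For $r>2$ and small $x$, this exceeds $rx$. The proof of the main theorem is the same calculation.

## 4 Discussion

**4.1 Main Result.** Suppose that the density of a nonnegative signal lies between $y>0$ and $z$ for $s\le\Lambda\sigma$, and then decays like $\exp(-as/\sigma)$ from a height in the same range. We show in section A.1 that

$$P_{down}\le\frac zy\,x,\qquad P_{up}\ge\Lambda(\sigma_{high}-\sigma_{low})\,\frac{y^2}{y+z}\;x^{1/(r-1)}. \tag{4.1}$$

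For $r>2$, the upward response is therefore the larger once $x$ is below an explicit threshold that does not involve $a$.

Like the original theorem, this concerns the first step after a jump in the two-state model. The calculation for a diffusing standard deviation in section A.2 of DeWeese and Zador is a separate result, which we do not revisit.

**4.2 Intuition Behind the Proof.** Some samples are so unlikely under $\sigma_{low}$ that one of them can offset the prior odds against a switch. If the tail is shallow, these samples lie far out. If it is steep, they begin just past $\Lambda\sigma_{low}$, in the body of $p$, while the tail of $p$ carries almost no probability. An argument that treats the tail and the body separately is thus led into cases.

The sliding window avoids this. Its left end controls $q$ and its right end controls $p$, and each end lies the same distance $d$ beyond the start of the corresponding tail. The steepness $a$ determines how far the window must slide, but affects neither its width nor the bounds on the densities once it arrives.

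**4.3 Connection with Earlier Work.** The overall strategy is due to DeWeese and Zador: control $P_{down}$ by a bound on the likelihood ratio, and control $P_{up}$ by keeping only the outliers. The exponent $1/(r-1)$ also appears in the first of their three cases. Our simplification consists of the sliding window and the use of equation 2.2 in place of an expansion.

The integrals in equation 2.1 are familiar in statistics. With $\chi^2(p\|q)=\int ds\,p^2/q-1$, we have $P_{up}/x=1+\chi^2(p\,\|\,xp+(1-x)q)$. Up to normalization, the last term is the divergence of Györfi and Vajda (2001; see also Nishiyama & Sason, 2020). It is also well known that $\chi^2(p\|q)$ is infinite for gaussians once the variance ratio reaches 2 (see, e.g., Sanz-Alonso, 2018). The threshold in section A.3 has the same origin. None of these results is needed in our proofs.

## Appendix: The Proof and Its Extensions

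**A.1 Proof of Asymmetry for Exponential Tails.** The hypotheses are these:

1. The ratio of the two standard deviations satisfies $r>2$.
2. The signal is nonnegative, and there are positive constants $y,z,\Lambda,a$ such that, for both values of $\sigma$,
$$y\le P(s|\sigma)\le z\quad\text{for }0\le s\le\Lambda\sigma,\qquad P(s|\sigma)=h_\sigma e^{-a(s/\sigma-\Lambda)}\quad\text{for }s>\Lambda\sigma,$$
where $y\le h_\sigma\le z$.
3. Switching is rare:
$$x^{(r-2)/(r-1)}<\Lambda\,y\sigma_{low}\,(r-1)\,\frac{(y/z)^2}{1+y/z}.$$

These are the three assumptions of DeWeese and Zador, made explicit. They use the bounds on $h_\sigma$ in their equations A.4 and A.7, and for any given pair of densities these bounds can be arranged by widening $[y,z]$. Assumption 3 quantifies their requirement that $x$ be small relative to $1$, $y/z$, $y\sigma_{low}$, $1/r$, and $\Lambda$. As in their theorem, it places no restriction on $a$.

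**Theorem 1** (DeWeese & Zador, 1998). *Under assumptions 1 to 3, $P_{up}>P_{down}$.*

*Proof.* Let $g(v)=\min\{1,e^{-a(v-\Lambda)}\}$. Assumption 2 gives

$$p(s)\ge y\,g(s/\sigma_{high}),\qquad q(s)\le z\,g(s/\sigma_{low}). \tag{A.1}$$

Since $g$ is nonincreasing, $q\le(z/y)p$. By equation 2.2, $P_{down}\le(z/y)x$.

Put $u=x^{1/(r-1)}$, and choose $d>0$ so that $e^{-ad/\sigma_{high}}=u$. On the window

$$\Lambda\sigma_{low}+d<s<\Lambda\sigma_{high}+d,$$

equation A.1 gives $p\ge yu$ and $q\le zu^r=zxu$. By equation 2.3,

$$P_{up}\ge\Lambda(\sigma_{high}-\sigma_{low})\,\frac{yu}{1+z/y}>\frac zy\,x\ge P_{down}, \tag{A.2}$$

where the strict inequality is assumption 3 rearranged. ∎

**A.2 Other Signal Distributions.** DeWeese and Zador also allow one or two monotone tails that scale with $\sigma$, and a central region in which the two densities are comparable but may be small or zero. The following assumption covers these possibilities.

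2′. The signal occupies one or both sides of zero. On each occupied side, reflected if necessary so that $s\ge0$,

$$\begin{aligned} &q\le Cp &&\text{for }0\le s<\ell,\\ &p\ge y\ \text{ and }\ q\le z &&\text{for }\ell\le s\le\Lambda\sigma_{high},\\ &P(s|\sigma)=f(s/\sigma)/\sigma &&\text{for }s>\Lambda\sigma\text{ and both values of }\sigma. \end{aligned}$$

Here $C,y,z,\Lambda$ are positive, $0\le\ell\le\Lambda\sigma_{low}$, and $f$ is nonincreasing on $(\Lambda,\infty)$. The constants and $f$ may differ between the two sides. Let $K$ be the largest of $C$, $z/y$, and $r$, taken over both sides.

**Theorem 2.** *Under assumption 2′, $P_{up}>P_{down}$ for all sufficiently small $x$ in each of the following cases.*

*(a) One tail $f$ is not identically zero and decays faster than every power, $K\le Mr^m$, and $r\ge r_0$. Here $M$ and $m$ are arbitrary constants, and $r_0$ depends only on $f$, $M$, and $m$.*

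*(b) One tail satisfies $-\ln f(v)\sim av^n$ as $v\to\infty$, with $a,n>0$, and $r^n>2$.*

*If the tail in (b) is exactly $f(v)=Ne^{-av^n}$, and $y\le Ne^{-a\Lambda^n}/\sigma\le z$ for both values of $\sigma$, then the threshold on $x$ can be chosen independently of $a$ and $N$.*

The condition on $K$ in (a) makes precise the original requirement that $C$ and $z/y$ be of order one. It also lets them grow with $r$, as happens when a fixed shape is rescaled and $z/y$ is proportional to $r$.

*Proof.* For $s>\Lambda\sigma_{high}$, monotonicity of $f$ gives $q\le rp$. Together with the first two lines of assumption 2′, this shows that $q\le Kp$ everywhere. Hence $P_{down}\le Kx$.

The right-hand side of equation 2.3 exceeds $Kx$ for all small $x$ whenever $w\alpha^2>K\beta$. Take the window $b\sigma_{high}<s<b'\sigma_{high}$, where $\Lambda<b<b'$. With $\alpha=f(b')/\sigma_{high}$ and $\beta=f(rb)/\sigma_{low}$, the condition reads

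$$(b'-b)\,f(b')^2>Kr\,f(rb). \tag{A.3}$$

For (a), fix $b$ and $b'$ with $f(b')>0$. The right-hand side is at most $Mr^{m+1}f(rb)$, which tends to zero as $r\to\infty$. For (b), take $b'=b+1$ with $b$ large, and note that

$$\ln\frac{f(b+1)^2}{f(rb)}=\bigl(r^n-2+o(1)\bigr)\,ab^n\to\infty.$$

For the last statement, we slide the window as in theorem 1. Equation A.1 holds for $s>\Lambda\sigma_{low}$ with $g(v)=\min\{1,e^{-a(v^n-\Lambda^n)}\}$. Put $u=x^{1/(r^n-1)}$ and $d=\sigma_{high}^n\ln(1/u)/a$. On the window

$$(\Lambda\sigma_{low})^n+d<s^n<(\Lambda\sigma_{high})^n+d,$$

we again have $p\ge yu$ and $q\le zxu$, so $P_{up}\ge wyu/(1+z/y)$.

Let $c_1,c_2,c_3$ denote positive constants independent of $a$, $N$, and $x$. The mean value theorem for $t^{1/n}$ gives $w\ge c_1/(1+d)$. Also $a\ge c_2$, because $y\int_{\Lambda\sigma_{high}}^\infty ds\,g(s/\sigma_{high})$ is at most one by equation A.1, yet diverges as $a\to0$. Therefore

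$$P_{up}\ge c_3\,\frac{x^{1/(r^n-1)}}{1+\ln(1/x)}. \tag{A.4}$$

Since $r^n>2$, this exceeds $Kx$ for all $x$ below a threshold independent of $a$ and $N$. ∎

**A.3 The Exact Threshold.** For tails $\exp(-a|s/\sigma|^n)$, DeWeese and Zador state that $r>(n+1)/n$ suffices. When $n\ge1$, Bernoulli's inequality gives $(1+1/n)^n\ge2$, so theorem 2 contains their statement. When $n<1$, we have $(1+1/n)^n<2$, and their statement cannot be proved, because it is false.

**Theorem 3.** *Fix $n>0$ and $r>1$, and consider pairs of densities that satisfy assumption 2′ with a tail $f(v)=Ne^{-av^n}$, where $N,a>0$. If $r^n\ge2$, every such pair has $P_{up}>P_{down}$ for all sufficiently small $x$. If $r^n<2$, some such pair, with $\ell=0$ and $p$ an exact rescaling of $q$, has $P_{up}<P_{down}$ for all sufficiently small $x$.*

*Proof.* Put $\epsilon=x/(1-x)$. As $x\to0$, monotone convergence gives

$$\frac{P_{up}}{\epsilon}=\int ds\,\frac{p^2}{q+\epsilon p}\to\int ds\,\frac{p^2}{q},\qquad\text{and likewise}\qquad\frac{P_{down}}{\epsilon}\to\int ds\,\frac{q^2}{p}. \tag{A.5}$$

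The second limit is at most $K$. For $s>\Lambda\sigma_{high}$, the function $p^2/q$ is a positive multiple of $\exp[a(r^n-2)(s/\sigma_{high})^n]$. The first limit is therefore infinite if $r^n\ge2$.

Now suppose that $r^n<2$. For $0<\eta\le1$, define

$$q(s)=\begin{cases}c\eta,&0\le s\le1,\\ c\,e^{-s^n},&s>1,\end{cases}\qquad p(s)=\frac1r\,q\!\left(\frac sr\right),$$

where $c$ normalizes $q$. Let $\sigma_{low}$ be the standard deviation of $q$, so that $r\sigma_{low}$ is that of $p$. Assumption 2′ holds with $\ell=0$, $\Lambda=2/\sigma_{low}$, and $a=\sigma_{low}^n$. Splitting the first integral at $1$ and $r$, and keeping only $1<s<r$ in the second, we find

$$\int ds\,\frac{p^2}{q}\le c\left[1+(r-1)e^2+\int_r^\infty ds\,e^{-(2/r^n-1)s^n}\right],\qquad\int ds\,\frac{q^2}{p}\ge c\,\frac{r(r-1)e^{-4}}{\eta}.$$

The bracket is finite and independent of $\eta$. For a small enough fixed $\eta$, the second limit in equation A.5 therefore exceeds the first. ∎

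For instance, $n=1/2$ and $r=3.5$ satisfy $r>(n+1)/n$, yet the asymmetry can be reversed. All parameters of this counterexample stay fixed as $x\to0$, so it meets the requirement that $x$ be small relative to each of them.
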